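# A quarter-circle law for learning point processes with slowly mixing covariates

Claude

*Autonomous unpublished manuscript*

*Summary.* A periodically stationary point process with a covariate-dependent intensity is observed over $n$ periods. For geometrically mixing covariates, Gyotoku, Muni Toke and Yoshida proved an oracle inequality with remainder $n^{-1}(\log n)^2\log\mathcal N$, where $\mathcal N$ is the covering number of the model. We find the best possible remainder when the strong mixing coefficients are only $O(k^{-r})$. In the worst case over covariate laws and over bounded models satisfying their compatibility condition, it is

$$n^{-\frac{r}{r+1}\sqrt{(1-\kappa/\kappa_*)_+}+o(1)},\qquad \kappa=\frac{\log\mathcal N}{(\log n)^2},\qquad \kappa_*=\frac{r}{2\log 2}.$$

The lower bound holds for every estimator, in both the likelihood and the ratio model, when the temporal law of the covariates is unknown. If $\liminf\kappa>\kappa_*$, the worst-case risk does not tend to zero. We also obtain the exact exponents under $\rho$-mixing and for the mixing rates $\exp\{-r(\log k)^p\}$, $p>1$.

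## 1. Point process with slowly mixing covariates

Let $N$ be a $d_N$-dimensional counting process on a stochastic basis satisfying the usual conditions. Its components have no common jumps, and its intensity is $\lambda^*(X_t)$. Here $\lambda^*$ is an unknown bounded measurable map, and the covariate $X$ is a predictable process in a Borel set $\mathcal X\subset\mathbb R^{d_X}$. Fix a period $\mathtt h>0$, such as a trading day, and put $I_i=((i-1)\mathtt h,i\mathtt h)$. We assume periodic stationarity: the sequence $(X_t,N_t-N_s)_{s,t\in I_i}$, $i\geq1$, is stationary. The data are observed on $[0,T]$, where $T=n\mathtt h$.

Gyotoku, Muni Toke and Yoshida [9] use this framework for deep learning of limit order books. Their Theorem 2.4 bounds the prediction error in any bounded model satisfying a compatibility condition, and the size of the model enters only through $\log\mathcal N$. It assumes geometric $\alpha$-mixing of $X$ and rests on the Bernstein inequality of Merlevède, Peligrad and Rio [14]. However, one covariate in their data analysis is the sign of the last trade, which has long memory (Lillo and Farmer [13]). A power-law autocorrelation at all lags excludes geometric mixing. This raises the question of how much of the theorem survives under polynomial mixing.

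For $\beta$-mixing at rate $k^{-r}$, blocks can be coupled with independent copies at a cost of order $(n^{-1}\log\mathcal N)^{r/(r+1)}$; see Phandoidaen and Richter [16, Lemma 7.2]. Deb and Mukherjee [6] and Brock and Nagler [4] obtain fast rates from $\beta$- and $\rho$-mixing together. Under $\alpha$-mixing, the entropy bounds of Kengne and Wade [11] and of Dedecker, Kroll, Merlevède and Wendler [7] assume exponential or stretched-exponential decay. For polynomial decay, Andrews and Pollard [1] and Ben Hariz [2] impose conditions on the bracketing numbers themselves, not on their logarithms. Likewise, the Fuk–Nagaev inequality of Rio [17] with a union bound handles only polynomially many functions. For covariate-driven intensities, Yara and Terada [20] prove minimax bounds with independent replications. We know of no published determination of the dependence on $\mathcal N$ under polynomial $\alpha$-mixing.

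The answer has a simple explanation. With independent data, doubling an observation window squares the fraction of wrong candidates that still fit. With slow mixing, doubling a window of length $u$ multiplies this fraction by about $\alpha(u)$ in the worst case. The final doublings are therefore spent on eliminating candidates. What remains is an effective sample size $n_*$ given by

$$\int_{n_*}^{n}\log_2\frac1{\alpha(u)}\,\frac{du}u=\log\mathcal N. \tag{1.1}$$

For the mixing rates considered here, we show that choosing among $\mathcal N$ intensities from $n$ periods is as hard as choosing between two from $n_*$ periods. This holds in the worst case and up to a factor $n^{o(1)}$.

Section 2 states the lower bound and the matching oracle inequality. Section 3 gives a consequence for the entropy method in deep learning. The example behind the lower bound is constructed in Section 4, and the oracle inequality is proved in Section 5.

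## 2. The exact exponent of the error

We use the loss of [9]. A candidate intensity is represented by a pair of functions $(a,b)$, and $(a^*,b^*)$ represents $\lambda^*$. The contrast and the pointwise discrepancy are

$$\Psi_T(a,b)=-\int_0^Ta(X_t)\cdot dN_t+\int_0^Tb(X_t)\,dt,\qquad U^{(a,b)}=-\lambda^*\cdot(a-a^*)+(b-b^*).$$

**Example 2.1** (Likelihood). Take $a_i=\log\lambda^i$ and $b=\sum_i\lambda^i$.

**Example 2.2** (Ratio model of Muni Toke and Yoshida [15]). Take $a_i=\log(\lambda^i/\sum_{i'}\lambda^{i'})$ and $b=0$.

Let $\pi=\mathtt h^{-1}\int_0^{\mathtt h}P[X_t\in\cdot\,]\,dt$. The risk of an estimator $(\hat a,\hat b)$ is its prediction error on an independent copy of the process:

$$R_T=E\int U^{(\hat a,\hat b)}\,d\pi .$$

For two $\sigma$-fields, the coefficient $\alpha$ is the supremum of $|P[B\cap B']-P[B]P[B']|$ over events $B$ in the first and $B'$ in the second. The coefficient $\rho$ is the maximal correlation between their square-integrable variables. Let $\alpha^X(k)$ and $\rho^X(k)$ be the suprema over $i$ of these coefficients for $\sigma[X_t;\,t\le i\mathtt h]$ and $\sigma[X_t;\,t\ge(i+k)\mathtt h]$.

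Fix $r>0$, $p\ge1$ and $A\ge1$, and put

$$\varphi(u)=\exp\{-r(\log u)^p\}\qquad(u\ge1).$$

Thus $\varphi(u)=u^{-r}$ when $p=1$. We work under one of two conditions.

**[A]** $\alpha^X(k)\le A\varphi(k)$ for all $k\ge1$.

**[R]** $\rho^X(k)\le A\varphi(k)$ for all $k\ge1$.

Condition [R] implies [A]. Set $\nu=r/(r+1)$ when working under [A] with $p=1$, and $\nu=1$ in all other cases. For integers $n,\mathcal N\ge2$, define

$$\kappa=\frac{\log\mathcal N}{(\log n)^{p+1}},\qquad \kappa_*=\frac r{(p+1)\log2},\qquad \chi(\kappa)=\Big(1-\frac\kappa{\kappa_*}\Big)_+^{1/(p+1)}.$$

For $\kappa\le\kappa_*$, the number $n_*=n^{\chi(\kappa)}$ solves (1.1) with $\varphi$ in place of $\alpha$.

The lower bound concerns the selection of one binary covariate. Take $\lambda^{(0)},\lambda^{(1)}\in(0,\infty)^{d_N}$ and let

$$\mathcal X=\{0,1\}^{\mathcal N},\qquad \lambda_j(x)=\lambda^{(x_j)},\qquad H=\big|\sqrt{\lambda^{(0)}}-\sqrt{\lambda^{(1)}}\big|,$$

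where square roots are taken componentwise. The loss is that of Example 2.1 or Example 2.2. In the latter case, the components of each of $\lambda^{(0)},\lambda^{(1)}$ are assumed to sum to one. An estimator may be randomized and may return any positive intensity function.

**Theorem 2.3.** *Fix $\eta>0$ and one of the conditions [A], [R]. For all $n$ larger than a constant depending only on $r,p,\eta$, and all $\mathcal N\ge2$, there are periodically stationary laws $P_1,\dots,P_{\mathcal N}$ of $(X,N)$ with the following properties. Each satisfies the chosen condition with $A=1$. Under $P_j$ we have $\lambda^*=\lambda_j$, and $\pi$ does not depend on $j$. Every estimator satisfies*

$$\max_jR_T(P_j)\ \ge\ H^2\,n^{-\nu\chi(\kappa)-\eta}. \tag{2.1}$$

*If $\kappa\ge\kappa_*+\eta$, the laws can be chosen so that [R] holds, $\pi$ is uniform, and every estimator satisfies*

$$\max_jR_T(P_j)\ge H^2/10. \tag{2.2}$$

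For the upper bound we return to a general contrast. As in [9], let $\mathbb A$ be a set of measurable pairs that contains $(a^*,b^*)$. We assume that every $(a,b)\in\mathbb A$ satisfies $|a|\vee|b|\le F$ and the compatibility condition

$$C_*^{-2}\big(|a-a^*|^2+|b-b^*|^2\big)\le U^{(a,b)}\le C_*^2\big(|a-a^*|^2+|b-b^*|^2\big). \tag{2.3}$$

The model $\mathfrak F_T\subset\mathbb A$ is assumed to be covered by $\mathcal N$ closed balls of radius $\delta\ge0$ with centers in $\mathbb A$. The distance is $\||a-a'|\|_\infty+\|b-b'\|_\infty$, which is dominated by the one used in [9]. For an estimator with values in $\mathfrak F_T$, put

$$\Delta_T=T^{-1}E\Big[\Psi_T(\hat a,\hat b)-\inf_{\mathfrak F_T}\Psi_T\Big].$$

**Theorem 2.4.** *In this setting, assume [A] or [R], and let $c_0>1$ and $\eta>0$. For all $n,\mathcal N\ge2$, every estimator with values in $\mathfrak F_T$ satisfies*

$$R_T\le c_0\Delta_T+c_0\inf_{(a,b)\in\mathfrak F_T}\int U^{(a,b)}d\pi+C\big\{n^{-\nu\chi(\kappa)+\eta}+\delta\big\}. \tag{2.4}$$

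*The constant $C$ depends only on $r,p,A,\eta,c_0,\mathtt h,F,C_*,d_N$ and $\||\lambda^*|\|_\infty$.*

With $c_0=2$, the first two terms are those of [9]. Theorem 2.3 shows that the exponent in the remainder cannot be improved at any value of $\kappa$, even by changing the estimator.

To state this as a minimax result, take $d_N=1$ and the likelihood loss. For a family of at most $\mathcal N$ intensities with values in $[1,4]$, consider the minimax risk over all laws that satisfy the chosen mixing condition and have $\lambda^*$ in the family. Let $\mathcal R(n,\mathcal N)$ be its supremum over all $\mathcal X$ and all such families.

**Corollary 2.5.** *As $n\to\infty$, uniformly in $\mathcal N\ge2$,*

$$\mathcal R(n,\mathcal N)=n^{-\nu\chi(\kappa)+o(1)}.$$

*Proof.* Apply Theorem 2.3 with $\lambda^{(0)}=1$ and $\lambda^{(1)}=4$. Apply Theorem 2.4 with $\delta=0$ to the maximum likelihood estimator. ∎

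In particular, under [A] with $p=1$ and $\kappa\le\kappa_*$,

$$\frac{2\log2}{r}\log\mathcal N+\Big(\frac{r+1}r\log\frac1{\mathcal R}\Big)^2=(1+o(1))(\log n)^2 .$$

This is the quarter circle of the title.

## 3. Application to deep learning

In Schmidt-Hieber [18] and in [9], rates for networks come from combining an approximation bound with an oracle inequality that uses only a covering number. We now determine how much covering numbers alone can give under slow mixing.

Take $d_N=1$, the likelihood loss and $\omega>0$. Consider classes $\mathcal G$ of log-intensities $\mathcal X\to[0,1]$ that can be covered by at most $\exp(\delta^{-\omega})$ sup-norm balls of radius $\delta$, for every $\delta\in(0,1]$. Under geometric mixing, the inequality of [9] applied to a net gives the rate $n^{-2/(2+\omega)}$, up to logarithms, for every such class.

**Theorem 3.1.** *Under either [A] or [R], the supremum over these classes of the minimax risk on $\mathcal G$ is of exact order $(\log n)^{-2(p+1)/\omega}$.*

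*Proof.* For the upper bound, choose $\delta$ with $\delta^{-\omega}=\frac12\kappa_*(\log n)^{p+1}$, and maximize the likelihood over a $\delta$-net of $[0,1]$-valued functions. By (2.3), the approximation error is $O(\delta^2)$. Theorem 2.4, applied to this finite model with radius zero, gives $R_T\le C(\delta^2+n^{-c})$ for some $c>0$.

For the lower bound, choose $\delta$ with $\delta^{-\omega}=2\kappa_*(\log n)^{p+1}$. Let $\mathcal N=\lfloor\exp(\delta^{-\omega})\rfloor$ and $\mathcal G=\{x\mapsto\delta x_j;\,j\le\mathcal N\}$. One ball covers $\mathcal G$ at radii at least $\delta$, and $\mathcal N$ balls suffice at smaller radii. So $\mathcal G$ is admissible. Now use (2.2) with $H=e^{\delta/2}-1\ge\delta/2$. ∎

**Remark 3.2.**

(i) The log-intensity $x\mapsto x_j$ on $\{0,1\}^{\mathcal N}$ is a ReLU network of any depth $L$, with $L+1$ nonzero weights, all equal to one. Take $p=1$ and $\log\mathcal N\sim2\kappa_*(\log n)^2$. For these $\mathcal N$ networks, [9] gives the risk $O(n^{-1}(\log n)^4)$ under geometric mixing. Under mixing at rate $k^{-r}$, no estimator is uniformly consistent. This holds however large $r$ is.

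(ii) The covariate in Theorem 2.3 takes finitely many values. They can be relabeled as points of $[0,1]$, so the lower bounds also hold with $d_X=1$, for less regular candidates.

(iii) Theorem 3.1 concerns the worst class with a given entropy. It does not assert a logarithmic rate for the compositional Hölder classes of [9, 18] in a fixed dimension. It shows that any proof of a polynomial rate under [A] must use more than their covering numbers.

## 4. The imitation model and proof of Theorem 2.3

### 4.1. Description of the model

Each irrelevant covariate will imitate the relevant one during the busy periods of its own infinite-server queue.

Fix $\gamma>0$ and put

$$\kappa'=(1+3\gamma)\kappa_*,\qquad f(u)=\kappa'(\log u)^{p+1}.$$

The function $f$ is increasing on $[1,\infty)$ and concave on $[e^p,\infty)$. Let $z\ge z_0$ be a real parameter, where $z_0\ge e^p$ is a sufficiently large constant depending only on $r,p,\gamma$. For $l\in\mathbb N$, define

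$$W(l)=e^{f(z)-f(zl)},\qquad w(l)=W(l)-W(l+1),\qquad c=\frac{\log2}{\sum_lW(l)} .$$

We have $W(1)=1$ and, for large $z_0$, $W(l)\le l^{-3}$. Hence $1/2\le c\le1$.

For each $j\in\{2,\dots,\mathcal N\}$ and each nonempty finite interval $I\subset\mathbb Z$, take a Poisson number of copies of $(j,I)$, with mean $c\,w(|I|)$. Call these the $j$-intervals. All the Poisson numbers are independent. Let $(\beta_i)_{i\in\mathbb Z}$ be fair bits, independent of each other and of the intervals. Define $Z_i\in\{0,1\}^{\mathcal N}$ by $Z_{i,1}=\beta_i$ and, for $j\ge2$,

$$Z_{i,j}=\begin{cases}\beta_i&\text{if some $j$-interval contains }i,\\ 1-\beta_i&\text{otherwise.}\end{cases}$$

The mean number of $j$-intervals containing $i$ is $c\sum_l l\,w(l)=\log2$. So each case has probability $1/2$, independently over $j$, and $Z_i$ is uniform on the cube. The sequence $Z$ is stationary, and its law is invariant under permutations of the coordinates $2,\dots,\mathcal N$.

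For any sequence, the mixing coefficients at lag $g\ge0$ will refer to the indices $\le i$ and the indices $>i+g$.

### 4.2. Estimate of the maximal correlation

The first lemma is a standard consequence of the Fock space structure of Poisson functionals; see Last and Penrose [12, Chapter 18]. We include a proof.

**Lemma 4.1.** *Let $\Xi_{uv}$ be a countable table of independent Poisson variables with means $\mu_{uv}$. Select some rows and some columns, whose total means $\mu_{u\cdot}$ and $\mu_{\cdot v}$ are finite and positive. The maximal correlation between the selected row sums and the selected column sums is at most the $\ell^2$ operator norm of*

$$K=\big(\mu_{uv}/\sqrt{\mu_{u\cdot}\mu_{\cdot v}}\big)_{u,v\ \mathrm{selected}}.$$

*Proof.* We may assume $\|K\|\le1$. For a finitely supported real vector $s$ on the selected rows, put

$$\mathcal E(s)=\prod_u\big(1+s_u\mu_{u\cdot}^{-1/2}\big)^{\Xi_{u\cdot}}\exp\big(-s_u\mu_{u\cdot}^{1/2}\big).$$

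Define $\mathcal E'(t)$ in the same way from the columns. These variables have mean one, and the Poisson generating function gives

$$E[\mathcal E(s)\mathcal E(s')]=e^{\langle s,s'\rangle},\qquad E[\mathcal E(s)\mathcal E'(t)]=e^{\langle s,Kt\rangle}.$$

Their linear spans are dense in the two $L^2$ spaces. Indeed, a square-integrable function of finitely many row sums that is orthogonal to every $\mathcal E(s)$ has a vanishing generating function.

Let $Q=\sum_ic_i\mathcal E(s_i)$ and $Q'=\sum_ic_i'\mathcal E'(t_i)$ be finite sums. Put $Q_l=\sum_ic_is_i^{\otimes l}$ and $Q'_l=\sum_ic'_it_i^{\otimes l}$. Expanding the exponentials, we obtain

$$\operatorname{Var}Q=\sum_{l\ge1}\frac{\|Q_l\|^2}{l!},\qquad \operatorname{Cov}(Q,Q')=\sum_{l\ge1}\frac{\langle Q_l,K^{\otimes l}Q'_l\rangle}{l!},$$

and similarly for $\operatorname{Var}Q'$. Since $\|K^{\otimes l}\|\le\|K\|$, the Cauchy–Schwarz inequality proves the claim. ∎

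Adjoining independent noise separately to each of two $\sigma$-fields does not increase their maximal correlation, since the noise can be integrated out. We use this twice below.

**Lemma 4.2.** *For every $\mathcal N\ge2$, $z\ge z_0$ and $g\ge0$,*

$$\rho^Z(g)\le\varphi\big(z(g+2)\big)^{1+\gamma}.$$

*Proof.* Assign $(j,I)$ to the row $(j,I\cap(-\infty,0])$ and the column $(j,I\cap(g,\infty))$. Select the rows and columns whose intervals are nonempty. Apart from the bits $\beta_i$, the past of $Z$ is a function of the selected row sums, and the future is a function of the selected column sums.

The row $(j,(-l,0])$ has total mean $cW(l)$, and the column $(j,(g,g+l'])$ has total mean $cW(l')$. Their common cell has mean $c\,w(l+l'+g)$. All other entries of $K$ vanish. Thus $K$ is a direct sum, over $j$, of copies of

$$K_g(l,l')=\frac{w(l+l'+g)}{\sqrt{W(l)W(l')}}\qquad(l,l'\ge1).$$

In particular, its norm does not depend on $\mathcal N$.

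Put $s=l+l'+g$ and $u=zs$. By concavity and monotonicity,

$$w(s)\le zf'(u)W(s),\qquad \tfrac12f(zl)+\tfrac12f(zl')\le f(u/2).$$

The definition of $\kappa_*$ gives

$$f(u)-f(u/2)\ge(1+3\gamma)\,r\,\{\log(u/2)\}^p .$$

Since $uf'(u)=\kappa'(p+1)(\log u)^p$, it follows for large $z_0$ that

$$K_g(l,l')\le s^{-1}uf'(u)\,\varphi(u/2)^{1+3\gamma}\le s^{-1}\varphi(zs)^{1+2\gamma}.$$

Fewer than $s$ pairs $(l,l')$ give the same $s$, and $s\ge g+2$. Bounding the operator norm by the Hilbert–Schmidt norm, we get

$$\|K_g\|^2\le\varphi\big(z(g+2)\big)^{2+2\gamma}\sum_{s\ge2}s^{-1}\varphi(zs)^{2\gamma}.$$

The last sum is at most one for large $z_0$, because $\varphi(u)\le u^{-r}$ for $u\ge e$. ∎

### 4.3. A time change

We now display the values of $Z$ only during rare excursions. Rare long excursions are a classical source of slowly mixing examples; see Davydov [5].

Let $(\xi_i)_{i\in\mathbb Z}$ be independent Bernoulli variables with mean $1/z$, independent of $Z$. Define $G_i$ by $G_0=0$ and $G_i-G_{i-1}=\xi_i$. The sequence $Y_i=(\xi_i,\xi_iZ_{G_i})$ is stationary. Put

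$$k=\lfloor(z/2)^{1/(r+1)}\rfloor\ \text{ if }\nu<1,\qquad k=1\ \text{ if }\nu=1,$$

and

$$S_i=Z_{G_i}\,1\{\xi_l=1\text{ for some }l\in(i-k,i]\}.$$

Then $S_i$ is a function of $Y_{i-k+1},\dots,Y_i$. Its law is a mixture of the point mass at $0$ and the uniform law on the cube. The weight of the uniform law is

$$\pi_1=1-(1-1/z)^k\ge \frac k{2z}\ge \frac{z^{-\nu}}8. \tag{4.1}$$

**Lemma 4.3.** *For all $g\ge1$, we have $\alpha^S(g)\le\varphi(g)$. If $k=1$, we also have $\rho^S(g)\le\varphi(g)$.*

*Proof.* We first show that

$$\rho^Y(g)\le\tfrac12\varphi(g+z)\qquad(g\ge0). \tag{4.2}$$

Condition on $\xi_1,\dots,\xi_g$. This changes neither the law of $(Y_i)_{i\le0}$ nor that of $(Y_i)_{i>g}$. Apart from independent noise, these are functions of $(Z_i)_{i\le0}$ and $(Z_i)_{i>G_g}$, respectively. Hence $\rho^Y(g)\le E[\rho^Z(G_g)]$.

The variable $G_g$ is binomial with mean $v=g/z$, so $P[G_g<v/2]\le e^{-v/8}$. Lemma 4.2 yields

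$$\rho^Y(g)\le\varphi\big((g+z)/2\big)^{1+\gamma}+e^{-v/8}\varphi(z)^{1+\gamma}.$$

The first term is at most $\varphi(g+z)/4$ for large $z_0$. For the second, use $(x+y)^p\le(1+\gamma/2)x^p+Cy^p$ with $x=\log z$ and $y=\log(1+v)$. It gives

$$r\{\log(g+z)\}^p\le(1+\gamma/2)\,r(\log z)^p+v/8+C',$$

where $C'$ depends only on $r,p,\gamma$. So the second term is also at most $\varphi(g+z)/4$ for large $z_0$. This proves (4.2).

If $g\ge k-1$, then $\rho^S(g)\le\rho^Y(g-k+1)\le\varphi(g)$, because $k\le z$.

Suppose that $1\le g<k-1$. Then $p=1$. Outside an event of probability at most $k/z$, we have $\xi_l=0$ for all $l\in(-k,0]$, and then $(S_i)_{i>0}$ agrees with a function of $(Y_i)_{i>0}$. Therefore

$$\alpha^S(g)\le\rho^Y(0)+k/z\le\tfrac12z^{-r}+\tfrac12k^{-r}\le g^{-r}.\qquad∎$$

### 4.4. Proof of Theorem 2.3

Under $P_1$, let $X_t=S_i$ on $I_i$, and let $X_t=0$ at multiples of $\mathtt h$. Under $P_j$, interchange coordinates $1$ and $j$ of this process. Given $X$, let the components of $N$ be independent Poisson processes with intensity vector $\lambda_j(X_t)$. We include the whole path of $X$ in the initial $\sigma$-field. These laws are periodically stationary and have the same $\pi$. By Lemma 4.3 they satisfy the chosen mixing condition.

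*Reduction to repeated columns.* The observed covariates form an $n\times\mathcal N$ binary matrix $\mathbf x$. Let $q$ be the $P_j$-probability that column $j$ equals some other column. It does not depend on $j$. We claim that every estimator satisfies

$$\frac1{\mathcal N}\sum_jR_T(P_j)\ge\frac{H^2\pi_1q}8. \tag{4.3}$$

The transposition of coordinates $i$ and $j$ maps the covariate law under $P_i$ to that under $P_j$. If columns $i$ and $j$ of $\mathbf x$ are equal, it fixes $\mathbf x$, so $P_i[\mathbf x]=P_j[\mathbf x]$. The conditional laws of $(N_t)_{t\le T}$ given $\mathbf x$ are then equal as well.

Let $\hat\lambda$ be the estimate, normalized to sum to one in the ratio model. Let $\hat U_j$ be its discrepancy when the truth is $\lambda_j$. In both examples, $\log y\le y-1$ gives

$$\hat U_j=\sum_m\Big(\lambda_j^m\log\frac{\lambda_j^m}{\hat\lambda^m}+\hat\lambda^m-\lambda_j^m\Big)\ge\Big|\sqrt{\hat\lambda}-\sqrt{\lambda_j}\Big|^2 .$$

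Thus $\hat U_i+\hat U_j\ge H^2/2$ on $\{x_i\ne x_j\}$. For $i\neq j$, this set has $\pi$-measure $\pi_1/2$. Averaging over pairs shows that the mean of $\int\hat U_j\,d\pi$ over any set of at least two indices is at least $H^2\pi_1/8$. For each $\mathbf x$, apply this to every class of equal columns with at least two members. Summing over classes and over $\mathbf x$ gives (4.3).

*Proof of (2.1).* Choose $\gamma$ so that $(1-\kappa_*/\kappa')^{1/(p+1)}\le\eta/2$. Let $m$ be the largest integer in $[1,4n/z_0]$ such that

$$f(4n)-f(4n/m)\le\log\mathcal N.$$

The value $m=1$ qualifies for large $n$. Put $z=4n/m$. Then $W(m)\ge1/\mathcal N$.

For large $n$ we have $k\le n$. The number of $l\in(1-k,n]$ with $\xi_l=1$ then has mean at most $2n/z=m/2$. With probability at least $1/2$, the data therefore display only values of $Z$ from a window of $m$ consecutive indices, determined by $\xi$.

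Given $\xi$, count the $j$-intervals, over all $j\ge2$, that begin at the left end of this window and have length at least $m$. This count is Poisson with mean $c(\mathcal N-1)W(m)\ge1/4$. If it is positive, column $1$ is repeated. Hence

$$q\ge\tfrac12(1-e^{-1/4})\ge\tfrac1{10}.$$

By (4.1) and (4.3), the average risk is at least $H^2z^{-\nu}/640$.

By the maximality of $m$, either $z<2z_0$ or $f(z/2)<f(4n)-\log\mathcal N$. Moreover,

$$(1-\kappa/\kappa')_+\le(1-\kappa/\kappa_*)_++(1-\kappa_*/\kappa').$$

In both cases it follows that $\log z/\log n\le\chi(\kappa)+\eta/2+o(1)$, uniformly in $\mathcal N$. This proves (2.1).

*Proof of (2.2).* Choose $\kappa'=\kappa_*+\eta/2$ and $z=z_0$, and use $Z_i$ itself in place of $S_i$. Then $\pi$ is uniform, [R] holds by Lemma 4.2, and (4.3) holds with $\pi_1=1$. The mean number of intervals that begin at $1$ and have length at least $n$ is

$$c(\mathcal N-1)W(n)\ge\tfrac14\exp\{\log\mathcal N-f(z_0n)\}.$$

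This tends to infinity uniformly over $\kappa\ge\kappa_*+\eta$. Thus $q\to1$, and (4.3) gives (2.2). ∎

## 5. Estimates for mixing sequences and proof of Theorem 2.4

### 5.1. Preparations

Let $V_i=(V_{i,j})_{j\le\mathcal N}$, $i\ge1$, be a stationary sequence in $[0,1]^{\mathcal N}$ whose mixing coefficients satisfy [A] or [R]. Put $\mu_j=E[V_{1,j}]$. Write $\bar V_j(B)$ for the average of $V_{i,j}$ over an integer interval $B$. The main estimate is the following.

**Proposition 5.1.** *Let $c_1>1$ and $\eta>0$. There is a constant $C$, depending only on $r,p,A,\eta,c_1$, such that for all $n,\mathcal N\ge2$,*

$$E\Big[\max_j\big(\mu_j-c_1\bar V_j((0,n])\big)_+\Big]\le Cn^{-\nu\chi(\kappa)+\eta}.$$

The proof follows a high moment through successive doublings, as Ibragimov [10] and Shao [19] do for a single $\rho$-mixing sum. The gaps form a Cantor-like pattern, as in [14]. Here the moment is summed over all candidates and truncated at each level, which allows $\alpha$-mixing to replace $\rho$-mixing.

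We use the covariance inequality of Dehling and Philipp [8, Lemma 2.2], a consequence of Grothendieck's inequality. It states that bounded random elements $u,v$ of a separable Hilbert space satisfy

$$\big|E\langle u,v\rangle-\langle Eu,Ev\rangle\big|\le10\,\alpha(\sigma[u],\sigma[v])\,\big\||u|\big\|_\infty\big\||v|\big\|_\infty . \tag{5.1}$$

We also need an elementary inequality. For $x,y\ge0$, $\theta>0$ and $0<\zeta\le1$,

$$\Big(\frac{x+y}2\Big)^\theta\le e^{\theta\zeta^2/8}(xy)^{\theta/2}+e^{-\theta\zeta/4}(x^\theta+y^\theta). \tag{5.2}$$

To prove it, assume $y\le x$. If $y\ge xe^{-\zeta}$, then $(x+y)/2\le\sqrt{xy}\cosh(\zeta/2)\le\sqrt{xy}\,e^{\zeta^2/8}$. Otherwise, $(x+y)/2\le xe^{-\zeta/2}\cosh(\zeta/2)\le xe^{-\zeta/4}$.

### 5.2. Estimates for one function

The next lemma is a weak form of the coupling for real variables in Rio [17, Chapter 5].

**Lemma 5.2.** *Let $D_1,\dots,D_{2m}$ be the values of one measurable $[0,1]$-valued function on $2m$ consecutive blocks of $V$, each of length $l$. Let $\bar D$ be their average and $\mu=E[D_1]$. Then, for $t>0$,*

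$$E|\bar D-\mu|\le\sqrt{\mu/m}+2\alpha(l),\qquad P[\bar D>\mu+2t]\le t^{-1}\big\{e^{-2mt^2}+2\alpha(l)\big\}.$$

*Proof.* Let $\psi$ be convex and $1$-Lipschitz. By convexity and stationarity, $E\psi(\bar D)$ is at most the corresponding expectation for the average of the $m$ odd terms. Replace these terms by independent copies, one at a time, starting from the last.

Let $\Sigma$ be the sum of the other terms when $D_i$ is replaced. The expectation changes by

$$\frac1m\int_0^1\operatorname{Cov}\Big(\psi'\Big(\frac{\Sigma+u}m\Big),\,1\{D_i>u\}\Big)\,du .$$

The sum $\Sigma$ depends only on independent noise and on earlier blocks separated from block $i$ by a gap of at least $l$. So the change is at most $2\alpha(l)/m$ in absolute value, and the total change is at most $2\alpha(l)$.

For the first claim, take $\psi(x)=|x-\mu|$ and use $\operatorname{Var}D_1\le\mu$. For the second, take $\psi(x)=(x-\mu-t)_+$ and use the inequalities of Hoeffding and Markov. ∎

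**Lemma 5.3.** *For $\eta,\tau>0$, there is $l_0=l_0(r,p,A,\eta,\tau)$ such that*

$$E\big|\bar V_j((0,l])-\mu_j\big|\le\tau\mu_j$$

*whenever $l\ge l_0$ and $\mu_j\ge l^{-\nu+\eta}$.*

*Proof.* Under [A], we have $\alpha(k)\le Ck^{-r_1}$ for some $r_1>0$ with $\nu_1:=r_1/(r_1+1)\ge\nu-\eta/2$. Indeed, take $r_1=r$ if $p=1$, and $r_1$ large if $p>1$. Apply Lemma 5.2 to averages over blocks of length $k=\lceil l^{1-\nu_1}\rceil$. Fewer than $2k$ terms are left over, so

$$E\big|\bar V_j((0,l])-\mu_j\big|\le C\big\{(\mu_jl^{-\nu_1})^{1/2}+l^{-\nu_1}\big\}\le C\mu_jl^{-\eta/4}.$$

Under [R], let $s_l$ be the standard deviation of $\sum_{i\le l}V_{i,j}$. Fix $g$ with $1+A\varphi(g)\le2^{\eta/2}$. Shifting the second half of a sum by $g$ gives

$$s_{2l}\le2^{1/2+\eta/4}s_l+2gs_1.$$

Iteration and the binary expansion of $l$ give $s_l\le Cl^{1/2+\eta/4}s_1$. Since $s_1^2\le\mu_j$, we obtain $s_l/l\le C\mu_jl^{-\eta/4}$. ∎

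### 5.3. Proof of Proposition 5.1

We prove the bound with $3\eta$ in place of $\eta$. Put

$$\Lambda=\log n,\qquad x=\chi(\kappa),\qquad \epsilon=n^{-\nu x+3\eta},\qquad \tau=(1-1/c_1)/13 .$$

We may assume $\epsilon<1$, so that $x>3\eta$. We may also assume that $n$ exceeds a constant depending only on $r,p,A,\eta,c_1$. All $o(1)$ terms below are uniform in $\mathcal N$ and in the sequence.

Coordinates with $\mu_j<\epsilon$ contribute at most $\epsilon$, and we discard them. Multiply each remaining coordinate by $\epsilon/\mu_j$, so that all means equal $\epsilon$. Define the relative deficits

$$D_j(B)=\big(1-\bar V_j(B)/\epsilon\big)_+,\qquad D^*(B)=\max_jD_j(B),\qquad d_j(B)=(D_j(B)-4\tau)_+ .$$

They take values in $[0,1]$. By convexity, each is at most the length-weighted average of its values over any partition of $B$. We call this the averaging property. It suffices to prove

$$P\big[D^*((0,n])>13\tau\big]\le Cn^{-\nu}. \tag{5.3}$$

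*Step 1: one candidate.* Put

$$n_0=\lceil n^{x-\eta}\rceil,\qquad m=\lceil r\Lambda^p/(2\tau^2)\rceil,\qquad \Gamma=\exp(\Lambda^{p-1/2}).$$

For $n_0\le u\le n$, the mean value theorem gives

$$\varphi(u\Lambda^{-p-1})\le\varphi(u)\exp(C\Lambda^{p-1}\log\Lambda)=\varphi(u)\,\Gamma^{o(1)}. \tag{5.4}$$

Let $n_0\le|B|\le n$ and $l=\lfloor|B|/(2m)\rfloor$, so that $l\ge|B|\Lambda^{-p-1/2}$. Split $B$ into $2m$ blocks of length $l$ and a remainder of relative length at most $\tau$. Note that $e^{-2m\tau^2}\le\varphi(n)$. The averaging property, Lemma 5.2 and (5.4) give, for $D=D_j$ or $D=D^*$,

$$P\big[D(B)>E[D((0,l])]+3\tau\big]\le\Gamma\varphi(|B|). \tag{5.5}$$

Moreover, $l^{-\nu+\eta}\le n^{-\nu x+2\eta}\Lambda^{p+1/2}\le\epsilon$. So Lemma 5.3 gives $E[D_j((0,l])]\le\tau$, and hence

$$P[d_j(B)>0]\le\Gamma\varphi(|B|). \tag{5.6}$$

*Step 2: doubling.* Define

$$g_i=\lfloor\tau n_i/\Lambda\rfloor,\qquad n_{i+1}=2n_i+g_i,\qquad M_0=\mathcal N,\qquad M_{i+1}=\Gamma^{r+2}\varphi(n_i)M_i,$$

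and let $\theta=4r\Lambda^{p+1/2}$. Let $J$ be the largest index with $n_J\le n\Lambda^{-p-1}$. Then $J<2\Lambda$.

For $i\le J$ and intervals $B$ of length $n_i$, we construct a vector $d'(B)$. It is a fixed measurable function of $(V_l)_{l\in B}$, and it satisfies

$$0\le d'_j(B)\le d_j(B),\qquad \sum_jd'_j(B)^\theta\le M_i,\qquad E\Big[\max_j\{d_j(B)-d'_j(B)\}\Big]\le \frac{i\tau}\Lambda . \tag{5.7}$$

For $i=0$, take $d'=d$. For the inductive step, let $|B|=n_{i+1}$. Let $B_1$ and $B_2$ consist of its first and last $n_i$ indices, so that they are separated by a gap of length $g_i$. Put

$$\tilde d_j=\min\Big\{d_j(B),\ \frac{d'_j(B_1)+d'_j(B_2)}2\Big\},\qquad u_j=d'_j(B_1)^{\theta/2},\qquad v_j=d'_j(B_2)^{\theta/2}.$$

The vectors $u$ and $v$ have the same law, and their Euclidean norms are at most $M_i^{1/2}$. By the Cauchy–Schwarz inequality and (5.6),

$$\langle Eu,Ev\rangle=\sum_j(Eu_j)^2\le\sum_jP[d_j(B_1)>0]\,E[u_j^2]\le\Gamma\varphi(n_i)M_i .$$

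By (5.4), $10\alpha(g_i)\le\Gamma\varphi(n_i)$. Hence (5.1) gives $E\langle u,v\rangle\le2\Gamma\varphi(n_i)M_i$.

Apply (5.2) with $\zeta=\Lambda^{-1/2}$. Its two coefficients are then $\Gamma^{r/2}$ and $\varphi(n)$, so

$$E\sum_j\tilde d_j^{\,\theta}\le\big(2\Gamma^{1+r/2}+2\big)\varphi(n_i)M_i\le\frac\tau{2\Lambda}M_{i+1}.$$

Set $d'(B)=\tilde d$ if $\sum_j\tilde d_j^{\,\theta}\le M_{i+1}$, and $d'(B)=0$ otherwise. The first two properties in (5.7) hold by construction.

For the third, the averaging property gives

$$d_j(B)\le\frac{d_j(B_1)+d_j(B_2)}2+\frac\tau{2\Lambda}.$$

Thus $E\max_j\{d_j(B)-\tilde d_j\}\le i\tau/\Lambda+\tau/(2\Lambda)$. By Markov's inequality, the truncation occurs with probability at most $\tau/(2\Lambda)$, and it changes each coordinate by at most one. This completes the induction.

*Step 3: summing over the scales.* We have $2^in_0\le n_i\le2^{i+1}n_0$ for $i\le J+1$. Hence $\log(2^Jn_0)=(1-o(1))\Lambda$, and

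$$r\sum_{i<J}(\log n_i)^p\ge\frac r{\log2}\int_{\log n_0}^{\log(2^{J-1}n_0)}t^p\,dt=\kappa_*\big\{1-(x-\eta)^{p+1}-o(1)\big\}\Lambda^{p+1}.$$

On the other hand, $\log\mathcal N=\kappa_*(1-x^{p+1})\Lambda^{p+1}$ and $J\log\Gamma=O(\Lambda^{p+1/2})$. Since $x^{p+1}-(x-\eta)^{p+1}\ge\eta^{p+1}$, we obtain

$$\log M_J\le-\tfrac12\kappa_*\eta^{p+1}\Lambda^{p+1}.$$

As $\theta=o(\Lambda^{p+1})$, it follows that $M_J^{1/\theta}\le\tau$. By (5.7),

$$E[D^*((0,n_J])]\le4\tau+\tau+2\tau=7\tau.$$

The averaging property then gives $E[D^*((0,l])]\le8\tau$ for all $l\ge n_J/\tau$. Inserting this into (5.5), we find

$$P[D^*(B)>11\tau]\le\Gamma\varphi(|B|)\qquad\text{whenever } n\Lambda^{-1/4}\le|B|\le n. \tag{5.8}$$

*Step 4: conclusion.* If $p>1$, or if $p=1$ and $\nu=r/(r+1)$, then $\Gamma\varphi(n)\le n^{-\nu}$ for large $n$. In these cases (5.8) proves (5.3).

It remains to treat [R] with $p=1$. Put $s=\lceil2/r\rceil$ and $m'=\lceil2^{s+1}/\tau\rceil$. Split $(0,n]$ into $m'$ blocks of length $n'=\lfloor n/m'\rfloor$ and a remainder of relative length at most $\tau$. Call a block bad if $D^*>11\tau$ on it. For large $n$, both $\rho(n')$ and, by (5.8), the probability of a bad block are at most $n^{-r/2}$.

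Let $q_i$ be the largest probability that $2^i$ given pairwise nonadjacent blocks are all bad. Dividing such a set of blocks into its earlier and later halves gives

$$q_{i+1}\le q_i^2+\rho(n')q_i\le2n^{-r/2}q_i.$$

Hence $q_s\le C/n$. Any $2^{s+1}$ blocks contain $2^s$ pairwise nonadjacent ones, and $m'$ is a constant. So with probability at least $1-C/n$, fewer than $2^{s+1}\le\tau m'$ blocks are bad. On this event the averaging property gives $D^*((0,n])\le13\tau$. This proves (5.3). ∎

### 5.4. Proof of Theorem 2.4

By (2.3), every discrepancy lies in $[0,\bar U]$, where $\bar U=8C_*^2F^2$. So (2.4) is trivial if $\kappa\ge\kappa_*$, and we assume $\kappa<\kappa_*$.

Let $(a_j,b_j)$, $j\le\mathcal N$, be the centers of the covering, and let $U_j$ be their discrepancies. Let $\hat\jmath$ be the index of a ball containing the estimator. Put $c_1=\sqrt{c_0}$. Proposition 5.1, applied to

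$$V_{i,j}=(\bar U\mathtt h)^{-1}\int_{I_i}U_j(X_t)\,dt,$$

gives

$$R_T\le c_1E\Big[\frac1T\int_0^TU_{\hat\jmath}(X_t)\,dt\Big]+C\big\{n^{-\nu\chi(\kappa)+\eta}+\delta\big\}. \tag{5.9}$$

Define $\mathbb M_j=\int_0^T(a_j-a^*)(X_t)\cdot\{dN_t-\lambda^*(X_t)dt\}$. Then

$$\Psi_T(a_j,b_j)-\Psi_T(a^*,b^*)=\int_0^TU_j(X_t)\,dt-\mathbb M_j .$$

Choose $\vartheta>0$ with $2F\vartheta\le1$ and $\vartheta C_*^2\||\lambda^*|\|_\infty\le1-1/c_1$. Put $y_t=\vartheta(a_j-a^*)(X_t)$. As there are no common jumps,

$$\exp\Big\{\int_0^\cdot y_t\cdot dN_t-\int_0^\cdot\sum_i(e^{y_t^i}-1)\lambda^{*i}(X_t)\,dt\Big\}$$

is a positive local martingale, hence a supermartingale. Using (2.3) and the inequality $e^y-1-y\le y^2$ for $|y|\le1$, we obtain

$$E\exp\Big[\vartheta\Big\{\mathbb M_j-(1-c_1^{-1})\int_0^TU_j(X_t)\,dt\Big\}\Big]\le1 .$$

By Jensen's inequality, the expected maximum over $j$ of the expression in braces is at most $\vartheta^{-1}\log\mathcal N$. Also, $T^{-1}E|\Psi_T(a_{\hat\jmath},b_{\hat\jmath})-\Psi_T(\hat a,\hat b)|\le C\delta$. Therefore

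$$\frac1{c_1}E\Big[\frac1T\int_0^TU_{\hat\jmath}(X_t)\,dt\Big]\le\frac1TE\big[\Psi_T(\hat a,\hat b)-\Psi_T(a^*,b^*)\big]+C\Big(\frac{\log\mathcal N}n+\delta\Big). \tag{5.10}$$

The first term on the right is at most $\Delta_T+\inf_{\mathfrak F_T}\int U^{(a,b)}d\pi$. Since $\kappa<\kappa_*$, we have $n^{-1}\log\mathcal N\le Cn^{-1+\eta}$. Combining (5.9) and (5.10) proves (2.4). ∎

### 5.5. Two consequences for stationary sequences

The constant $\kappa_*$ also governs two questions that do not involve point processes.

**Corollary 5.4.**

*(i) Fix $\eta>0$. If $\kappa\le\kappa_*-\eta$, then $E\max_j|\bar V_j((0,n])-\mu_j|\to0$ as $n\to\infty$, uniformly over stationary sequences in $[0,1]^{\mathcal N}$ satisfying [A]. If $\kappa\ge\kappa_*+\eta$, there are such sequences, one for each $n$ and satisfying even [R], for which this expectation tends to $1/2$.*

*(ii) Fix $0<t\le1/2$. Taking the supremum over stationary $[0,1]$-valued sequences satisfying [R], we have*

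$$\sup P\Big[\Big|\frac1n\sum_{i\le n}V_i-E[V_1]\Big|\ge t\Big]=\exp\big\{-(\kappa_*+o(1))(\log n)^{p+1}\big\}.$$

*Proof.* For the first claim in (i), apply Proposition 5.1 to $V$ and to $1-V$. Let $n\to\infty$ and then $c_1\downarrow1$.

For the second claim, use the model of Section 4.1 with $\mathcal N+1$ coordinates, $z=z_0$ and $\kappa'=\kappa_*+\eta/2$. The indicators $1\{Z_{i,j}=Z_{i,1}\}$, $j\ge2$, have mean $1/2$. As in the proof of (2.2), one of them equals one throughout $(0,n]$ with probability tending to one.

For the lower bound in (ii), a single such indicator equals one throughout $(0,n]$ with probability at least $1-e^{-cW(n)}\ge W(n)/4$. Here $\kappa'>\kappa_*$ is arbitrary.

For the upper bound in (ii), take $\mathcal N=\lfloor\exp\{(\kappa_*-\eta)(\log n)^{p+1}\}\rfloor$ independent copies of the sequence, where $0<\eta<\kappa_*$. By the Csáki–Fischer theorem, the maximal correlation of a family of independent pairs is the supremum of the individual maximal correlations; see Bradley [3, Section 5]. So the vector of copies satisfies [R]. If $q$ is the deviation probability of one copy, part (i) gives $(1-q)^{\mathcal N}\ge1/2$ for large $n$. Hence $q\le1/\mathcal N$. ∎
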